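# Minimax Rates for Multivariate Distributional Reinforcement Learning with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many transitions are needed to estimate the joint distribution of a $d$-dimensional return in Wasserstein distance. For returns scaled to the unit cube, effective horizon $H$ and $d\ge3$, the answer in large state spaces is $H\varepsilon^{-(d-1)}+\varepsilon^{-d}$ samples per state. Monte Carlo rollouts need $H\varepsilon^{-d}$. We also give the sharp dependence on the number of states, with lower bounds that allow adaptive sampling. The analysis combines an entropy form of the local-to-global variation argument of Rowland et al. (2024) with a new maximal inequality for the random affine maps generated by a Markov reward process.

## 1 Introduction

Multivariate distributional reinforcement learning (RL) predicts the joint law of several discounted returns (Zhang et al., 2021; Wiltzer et al., 2024). The joint law is needed whenever an outcome is judged by a nonlinear function of several objectives. An estimate that is accurate in Wasserstein-1 distance evaluates all Lipschitz functions of this kind at once.

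For scalar rewards, Rowland et al. (2024) showed that the return distribution costs essentially no more samples than its mean. For vector rewards, minimax rates are known in maximum mean discrepancy (Kaya and Hashemi, 2026), where the exponents do not depend on the dimension. To our knowledge, the minimax rate in Wasserstein distance has remained open for every $d\ge3$.

There is a natural guess. A distribution on $[0,1]^d$ takes $\varepsilon^{-d}$ independent draws to learn, and each draw of a return takes about $H=(1-\gamma)^{-1}$ transitions. The analogous product gives the correct scalar rate. We show that for $d\ge3$ it is too large by a factor $\min\{H,1/\varepsilon\}$. In every Markov reward process, *the horizon has to be paid for in at most $d-1$ of the $d$ dimensions*.

Our bounds also identify where distributions become harder to learn than values. This never happens for $d\le2$. For $d=3$, it happens exactly when $\varepsilon\ll1/H$ and there are many more than $H^2$ states. For $d\ge4$, it happens as soon as both $1/\varepsilon$ and the number of states are large.

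## 2 Background

We consider a Markov reward process (MRP) with state space $\mathcal X$ of size $S$, unknown transition matrix $P$, known reward $r:\mathcal X\to[0,1]^d$, and discount $\gamma\in[1/2,1)$. The dimension $d$ is fixed. The constants $c,C$, and those hidden by $\lesssim$ and $O(\cdot)$, depend only on $d$. We write $|\cdot|$ for the maximum norm on $\mathbb R^d$.

### 2.1 Multivariate return distributions

The normalised return of a trajectory $(X_t)_{t\ge0}$ is
$$G=(1-\gamma)\sum_{t\ge0}\gamma^t r(X_t)\in[0,1]^d,$$
and $\eta^*(x)$ is its law given $X_0=x$. We measure error by
$$w_1(\nu,\nu')=\sup\Big\{\int f\,\mathrm d(\nu-\nu'):\ f\text{ is 1-Lipschitz}\Big\}.$$
Accuracy $\varepsilon$ on this scale is accuracy $H\varepsilon$ for the unnormalised return.

A trajectory defines random affine maps of the cube into itself,
$$A_{s,t}(z)=(1-\gamma)\sum_{k=s}^{t-1}\gamma^{k-s}r(X_k)+\gamma^{t-s}z,\qquad A_t=A_{0,t}.$$
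Thus $A_t(z)$ is the total return when the return from time $t$ onwards equals $z$. For $s\le t$ we have $A_t=A_s\circ A_{s,t}$, and hence
$$A_t(z')-A_s(z)=\gamma^s\big(A_{s,t}(z')-z\big).\tag{1}$$

### 2.2 Local and global variation

Rowland et al. (2024) measure how much a predicted return distribution fluctuates when one transition is sampled. They bound the accumulated *local* variations by a single *global* variation, that of a random distribution driven by the whole trajectory. This extends the total-variance argument of Azar et al. (2013) from means to distributions, and saves a factor of $H$. Their variations are squared Cramér distances. We apply the same principle with a different measure of variation.

## 3 Multivariate distributional RL with a generative model

A generative model supplies independent samples $X^x_i\sim P(\cdot|x)$ for $x\in\mathcal X$ and $i=1,\dots,N$. We ask how large $N$ must be to estimate every $\eta^*(x)$ within $\varepsilon$.

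Standard arguments leave a polynomial gap. Splitting the data into independent rollouts shows that $\widetilde O(H\varepsilon^{-d})$ samples per state suffice (Dudley, 1969). In large state spaces, mean estimation and one-step distribution estimation give a lower bound of order $H\varepsilon^{-2}+\varepsilon^{-d}$. For $d\ge4$, neither bound is tight in general.

An example suggests why. Take a state with reward zero that loops with probability $\gamma$, and otherwise moves to an absorbing state with reward $z$, chosen from a fine grid. The return is $\gamma^\tau z$, where $\tau$ is the exit time. The data contain only about $N/H$ exits, and Monte Carlo turns each exit into one point. But an observed exit could equally have happened at any other time, so it reveals a whole ray $\{\gamma^tz\}$. When $\varepsilon\ge1/H$, about $\varepsilon^{-(d-1)}$ rays cover the cube.

The difficulty is to obtain this gain in an arbitrary MRP, where many loops with different rewards interact and there is no common family of rays.

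## 4 Replay without replacement

View the $i$th sample at all states as a random map $\xi_i:\mathcal X\to\mathcal X$, with $\xi_i(x)=X_i^x$. For $\varepsilon\in(0,1)$, set
$$L=\log(8/\varepsilon),\qquad T=\lceil HL\rceil,\qquad G_T=A_T(0).$$
Then $|G-G_T|\le\gamma^T\le\varepsilon/8$. Let $\eta_T(x)$ be the law of $G_T$ given $X_0=x$.

> **Algorithm 1: one replay from $x$.**
> 1. Draw distinct indices $i_1,\dots,i_T$ uniformly from $\{1,\dots,N\}$.
> 2. Set $\widetilde X_0=x$ and $\widetilde X_t=\xi_{i_t}(\widetilde X_{t-1})$.
> 3. Return $(1-\gamma)\sum_{t<T}\gamma^tr(\widetilde X_t)$.

The *replay estimator* $\hat\eta(x)$ is the law of the output given the data. Unconditionally, $\widetilde X$ is a trajectory of the true chain, so $\mathbb E\hat\eta(x)=\eta_T(x)$.

Averaging Monte Carlo over rearrangements of the data is an established idea; Grünewälder and Obermayer (2011) study it for values. Our contribution is the analysis of its Wasserstein error.

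## 5 Sample complexity analysis

For $d\ge3$, define
$$k_1=\min\{\varepsilon^{-1},S^{1/(d-1)}\},\qquad k_2=\min\{\varepsilon^{-1},(HS)^{1/d}\},$$
$$\mathcal N=\frac{Hk_1^{\,d-3}+k_2^{\,d-2}}{\varepsilon^2}.$$

**Theorem 5.1.** *Let $d\ge3$ and $\varepsilon,\delta\in(0,1)$. If $N\ge CL^6\mathcal N$, then in every MRP with $S$ states,*
$$\max_x\ \mathbb E\,w_1(\hat\eta(x),\eta^*(x))\le\varepsilon.$$
*If $N\ge CL^6\mathcal N\log(2S/\delta)$, a median of replay estimators is $\varepsilon$-accurate at all states with probability at least $1-\delta$.*

**Theorem 5.2.** *Let $d\ge3$, $S\ge2^d$ and $\varepsilon\le c$. Suppose an algorithm makes at most $B$ queries, possibly adaptively. Suppose also that in every MRP with $S$ states, it is $\varepsilon$-accurate at all states with probability at least $3/4$. Then $B\ge cS\mathcal N$.*

The minimax number of queries is therefore $\widetilde\Theta(S\mathcal N)$. For $S\ge\varepsilon^{-d}$, the rates per state are as follows, omitting logarithms.

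| Dimension | Value function | Return distribution | Monte Carlo |
|---|---|---|---|
| $d\le2$ | $H\varepsilon^{-2}$ | $H\varepsilon^{-2}$ | $H\varepsilon^{-2}$ |
| $d=3$ | $H\varepsilon^{-2}$ | $H\varepsilon^{-2}+\varepsilon^{-3}$ | $H\varepsilon^{-3}$ |
| $d\ge4$ | $H\varepsilon^{-2}$ | $H\varepsilon^{-(d-1)}+\varepsilon^{-d}$ | $H\varepsilon^{-d}$ |

At a fixed accuracy for the unnormalised return, the horizon dependence is thus $H^{\max\{3,d\}}$.

**Extensions.** The empirical law of $O(\varepsilon^{-d})$ replays per state attains the same rate. So does the certainty-equivalence estimator when $\varepsilon\le1/H$, that is, for unnormalised accuracy at most one. Appendix F proves these claims and treats $d\le2$.

### 5.1 Structure of the proof of Theorem 5.1

Fix the initial state and omit it from the notation.

**Reduction to cell probabilities.** For dyadic $h$, partition the cube into $h^{-d}$ cells $Q$ of side $h$. Write
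$$p_Q=\eta_T(Q),\qquad \Delta_h=\sum_Q|\hat\eta(Q)-p_Q|.$$
The standard multiscale bound (see Weed and Bach, 2019) gives, for every $J$,
$$w_1(\hat\eta,\eta_T)\le2^{-J}+\sum_{j=1}^J2^{-j}\Delta_{2^{-j}}.\tag{2}$$
At very fine scales, the number of states limits the error.

**Lemma 5.3.** *If $N\ge2T$, then $\mathbb E\Delta_h\le2\sqrt{TS/N}$ for every $h$.*

**Reduction to single transitions.** Fix a cell $Q$, and define the martingale
$$M_t=\mathbb P(G_T\in Q\mid X_0,\dots,X_t).$$
Let $M_t(y)$ be the same probability when the path is continued from $X_{t+1}=y$. The total influence of the transition $x\to y$, and the resulting variance, are
$$\psi(x,y)=\sum_{t<T}\mathbb E\big[\mathbf 1\{X_t=x\}(M_t(y)-M_t)\big],\qquad v_Q=\sum_{x,y}P(y|x)\psi(x,y)^2.$$

**Lemma 5.4.** *We have $\operatorname{Var}\hat\eta(Q)\le v_Q/N+(T/N)^2p_Q$.*

The second term will be of lower order, so it remains to control $\sum_Q\sqrt{v_Q}$.

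### 5.2 Hellinger variation and the occupation maximal function

Applying the local-to-global principle to the squared increments of $M_t$ gives $v_Q\le Tp_Q$, which is the Monte Carlo rate. We use the increments of $\sqrt{M_t}$ instead. This replaces the factor $T$ by a geometric quantity.

**Definition 5.5.** The *local squared-Hellinger variation* of $Q$ at time $t$ is
$$\sigma_t(Q)=\mathbb E\big(\sqrt{M_{t+1}}-\sqrt{M_t}\big)^2.$$
The *occupation maximal function* at $q\in\mathbb R^d$ is
$$\kappa_h(q)=\max_{x\in\mathcal X,\ z\in[0,1]^d}\ \sum_{t<T}\mathbb P\big(X_t=x,\ |A_t(z)-q|\le h\big).$$

In words, $\kappa_h(q)$ counts the visits to a single state at which a single continuation $z$ would bring the total return near $q$.

**Proposition 5.6.** *Let $Q$ be a cell of side $h\ge\gamma^T$. For every $q\in Q$,*
$$v_Q\le4\kappa_{2h}(q)\sum_{t<T}\sigma_t(Q),\qquad\text{and}\qquad\sum_{t<T}\sigma_t(Q)\le p_Q\log(1/p_Q).$$

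Summed over cells, the global quantity is an entropy, which is at most $d\log(1/h)$. The function $\kappa_h$ can be as large as $T$ at individual points. Our main technical result is that it is much smaller on average.

**Proposition 5.7.** *For $d\ge3$, every MRP and every $h\in[\varepsilon/8,1]$,*
$$\int_{\mathbb R^d}\kappa_h(q)\,\mathrm dq\lesssim L^3(1+Hh).$$

The factor $h$ multiplying $H$ is the saved dimension. It comes from (1): if one trajectory realises two distant targets, the discount factor at the earlier of the two times is nearly determined by what happens in between.

**Corollary 5.8.** *For dyadic $h\in[\varepsilon/8,1/2]$,*
$$\sum_Q\sqrt{v_Q}\lesssim L^2\sqrt{Hh^{1-d}+h^{-d}}.$$

Theorem 5.1 follows by using the better of this estimate and Lemma 5.3 at each scale in (2).

### 5.3 Structure of the proof of Theorem 5.2

Each term of $\mathcal N$ has its own hard family. The first is the loop of Section 3, with one absorbing state on each of $k^{d-1}$ separated rays. The second unrolls the loop into a path of about $H$ different states. An exit observed at one time then says nothing about exits at other times, and $k^d/H$ absorbing states generate about $k^d$ separated returns.

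## 6 Conclusion

We have characterised the Wasserstein sample complexity of multivariate distributional policy evaluation jointly in the accuracy, the horizon and the number of states. From dimension three onwards, reusing transitions across time steps improves on Monte Carlo by a polynomial factor, even in the worst case.

We have not optimised the logarithms or the dependence of constants on $d$. We also leave open the case of unknown stochastic rewards, and the optimality of certainty equivalence over the full range $\varepsilon>1/H$.

---

# Appendices

- Appendix A discusses earlier work and the origins of our tools.
- Appendix B proves the variance and variation bounds.
- Appendix C proves the maximal inequality.
- Appendices D and E prove Theorems 5.1 and 5.2.
- Appendix F proves the extensions.

Throughout, $n=\lfloor H\rfloor$. Since $H\ge2$, we have $n\ge2H/3$ and $1/4\le\gamma^n\le e^{-2/3}$. Also $T\le2HL$.

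## A Related work

**Scalar returns.** Zhang et al. (2023) analysed certainty equivalence in Wasserstein distance. Rowland et al. (2024) attained the minimax rate with a categorical model-based method, and Peng et al. (2024) attained it with temporal-difference learning. The latter two analyses bound $w_1$ by a multiple of the Cramér distance, a step specific to dimension one.

**Vector returns.** Zhang et al. (2021) proved Wasserstein contraction of the multivariate Bellman operator. Wiltzer et al. (2024) gave tractable algorithms that converge in maximum mean discrepancy, and Kaya and Hashemi (2026) obtained sharp sample complexity in that metric. Mohammadi et al. (2026) use kernel embeddings, and Debes and Tuytelaars (2026) use sliced divergences.

The closest Wasserstein guarantees are those of Wu et al. (2023). They allow offline data and function approximation, assume Bellman completeness, and bound the error through the complexity of a model class. They split the data across iterations, and note that this costs a factor of the horizon.

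**Tools.** The variance formula for U-statistics (Hoeffding, 1948), the comparison of Hellinger distance with relative entropy, the metric median (Hsu and Sabato, 2016) and Assouad's method (Tsybakov, 2009) are standard. Slowly exiting loops appear in the lower bound of Azar et al. (2013). The second-moment step in Appendix C is in the spirit of Córdoba's (1977) argument for the Kakeya maximal function. Averaging over a known symmetry group can also improve Wasserstein estimation (Chen et al., 2023); we assume no such symmetry.

## B Proofs of the variance and variation bounds

**Proof of Lemma 5.3.** Let $\mathcal D$ denote the data, $\hat{\mathbb P}$ the law of $\widetilde X_{0:T}$ given $\mathcal D$, and $\mathbb P$ the true path law. The path $\widetilde X_{0:t}$ is a function of $(\mathcal D,i_{1:t})$. The chain rule and convexity of relative entropy therefore give
$$\mathbb E\,\mathrm{KL}(\hat{\mathbb P}\,\|\,\mathbb P)\le\sum_{t<T}\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(\widetilde X_{t+1}\mid\mathcal D,i_{1:t})\,\Big\|\,P(\cdot|\widetilde X_t)\Big).$$
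The conditional law on the right is the empirical distribution of the $N-t$ unused samples at $\widetilde X_t$. Given the indices and maps used so far, these samples are i.i.d. from $P(\cdot|\widetilde X_t)$. The expected $\chi^2$-divergence of their empirical distribution is thus at most $(S-1)/(N-t)$.

Since $\mathrm{KL}\le\chi^2$, the sum is at most $2TS/N$. Pinsker's and Jensen's inequalities give $\mathbb E\Delta_h\le\mathbb E\|\hat{\mathbb P}-\mathbb P\|_1\le2\sqrt{TS/N}$. ∎

**Proof of Lemma 5.4.** Let $g(\xi_1,\dots,\xi_T)$ indicate that the path driven by these maps has truncated return in $Q$. Let $\bar g$ be its symmetrisation. Then $\hat\eta(Q)$ is the U-statistic with kernel $\bar g$.

Let $\beta_j$ be the variance of the order-$j$ component in the Hoeffding decomposition of $\bar g$. Hoeffding's formulas state that
$$\operatorname{Var}\hat\eta(Q)=\sum_{j=1}^T\binom Tj^2\binom Nj^{-1}\beta_j,\qquad\operatorname{Var}\bar g=\sum_{j=1}^T\binom Tj\beta_j.$$
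We have $\binom Tj/\binom Nj\le(T/N)^j$ and $\operatorname{Var}\bar g\le\operatorname{Var}g\le p_Q$. So the terms with $j\ge2$ total at most $(T/N)^2p_Q$.

The first-order component, multiplied by $T$, is
$$\sum_{t<T}\big(\mathbb E[g\mid\xi_{t+1}=\xi]-p_Q\big)=\sum_x\psi(x,\xi(x)).$$
The summands on the right are independent. They are centred because $M_t=\sum_yP(y|X_t)M_t(y)$. Hence $T^2\beta_1=v_Q$. ∎

**Proof of Proposition 5.6.** By Cauchy–Schwarz,
$$\psi(x,y)^2\le\Big(2\sum_{t<T}\mathbb E\big[\mathbf 1\{X_t=x\}(M_t(y)+M_t)\big]\Big)\Big(\sum_{t<T}\mathbb E\big[\mathbf 1\{X_t=x\}(\sqrt{M_t(y)}-\sqrt{M_t})^2\big]\Big).\tag{3}$$

Let $Z=(1-\gamma)r(x)+\gamma G'$, where $G'\sim\eta^*(y)$ is independent of the trajectory. On $\{X_t=x\}$, continuing the path from $y$ produces a full return distributed as $A_t(Z)$. If the truncated return lies in $Q$, the full return is within $h+\gamma^T\le2h$ of $q$. The law of $Z$ does not depend on $t$, so conditioning on $Z$ gives
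$$\sum_{t<T}\mathbb E\big[\mathbf 1\{X_t=x\}M_t(y)\big]\le\sum_{t<T}\mathbb P\big(X_t=x,\ |A_t(Z)-q|\le2h\big)\le\kappa_{2h}(q).$$
Averaging over $y\sim P(\cdot|x)$ gives the same bound with $M_t$ in place of $M_t(y)$. The first factor in (3) is therefore at most $4\kappa_{2h}(q)$. Multiplying (3) by $P(y|x)$ and summing over $x,y$ proves the first claim.

For the second, $\log s\le s-1$ with $s=\sqrt{b/a}$ gives
$$(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b.$$
Take $a=M_{t+1}$ and $b=M_t$, noting that $M_t=0$ forces $M_{t+1}=0$. The martingale property yields
$$\sigma_t(Q)\le\mathbb E[M_{t+1}\log M_{t+1}]-\mathbb E[M_t\log M_t].$$
The sum telescopes, with $M_0=p_Q$ and $M_T\in\{0,1\}$. ∎

## C Proof of the maximal inequality

We first work over $O(H)$ steps, during which the discount factor stays bounded below.

### C.1 Loop measures

For a state $x$ and $z\in[0,1]^d$, define a measure on $\mathbb R^d$ by
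$$\mu_{x,z}(\cdot)=\sum_{k=0}^{n-1}\mathbb P_x\big(X_k=x,\ A_k(z)-z\in\cdot\,\big).$$
It has mass at most $H$ and is supported on $\{|w|\le1\}$.

**Lemma C.1.** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^d$, let $w\in\mathbb R^d$ and $\rho>0$, and let $I$ be $\{0,\dots,n-1\}$ or $\{n,\dots,2n-1\}$. Put $E_t=\{X_t=x,\ \|A_t(z)-w\|\le\rho\}$. From any initial state,*
$$\sum_{t\in I}\mathbb P(E_t)\le\mathbb P\Big(\bigcup_{t\in I}E_t\Big)\,\mu_{x,z}\big(\|\cdot\|\le32\rho\big).$$

*Proof.* Let $\tau$ be the first $t\in I$ at which $E_t$ occurs. If $E_t$ occurs for some $t\ge\tau$ in $I$, then (1) gives $\gamma^\tau\|A_{\tau,t}(z)-z\|\le2\rho$. Here $\gamma^\tau\ge1/16$ and $t-\tau<n$. The strong Markov property at $\tau$ gives the claim. ∎

### C.2 A single block

Let $\kappa^{(n)}_h$ be defined as $\kappa_h$, but with the sum over $t<n$.

**Lemma C.2.** *For $d\ge3$, $h\in[1/H,1]$ and any initial state,*
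$$\int\kappa_h^{(n)}(q)\,\mathrm dq\lesssim Hh\log^3(e/h).$$

*Proof.* The integrand vanishes outside $[-1,2]^d$. For each $q$ in this cube, choose a maximising pair $(x_q,z_q)$. There are finitely many paths, and all conditions are linear inequalities in $(z,q)$. So the maximum is attained, and the choice can be made Borel measurable.

Let $\tau_q$ be the first $t<n$ with $X_t=x_q$ and $|A_t(z_q)-q|\le h$, with $\tau_q=\infty$ if there is none. Put
$$\pi_q=\mathbb P(\tau_q<\infty),\qquad\mu_q=\mu_{x_q,z_q},\qquad\Gamma_q(\rho)=\mu_q(|\cdot|\le\rho).$$
Lemma C.1 gives $\kappa_h^{(n)}(q)\le\pi_q\Gamma_q(32h)$.

**Step 1: choice of scale.** Let $\rho_q$ be the smallest maximiser of $\Gamma_q(\rho)/\rho$ over $\rho\in\{2^j\cdot32h:j\ge0\}$. Since $\Gamma_q$ is constant on $[1,\infty)$, this maximiser exists and is at most $32$. With $\ell_q=\Gamma_q(\rho_q)$, maximality gives
$$\kappa_h^{(n)}(q)\le\frac{32h}{\rho_q}\,\pi_q\ell_q,\qquad\Gamma_q(2^j\rho_q)\le2^j\ell_q\quad(j\ge0).\tag{4}$$

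Points with $\pi_q\ell_q\le H\rho_q$ contribute $O(Hh)$ to the integral. At all other points, $\pi_q\le1$ and $\ell_q\le H$ force $\pi_q\in[h,1]$ and $\ell_q\in[Hh,H]$. Those points are therefore covered by $O(\log^3(e/h))$ sets of the form
$$\Lambda=\{q:\ \rho_q=\rho,\ \ \pi\le\pi_q<2\pi,\ \ \ell\le\ell_q<2\ell\}.$$
By (4), it suffices to prove for each such set that
$$\pi\ell\operatorname{vol}(\Lambda)\lesssim H\rho.\tag{5}$$

**Step 2: first moment.** For $q\in\Lambda$ and $t<2n$, define
$$F_{q,t}=\big\{\tau_q\le t<\tau_q+n,\ \ X_t=x_q,\ \ |A_{\tau_q,t}(z_q)-z_q|\le\rho\big\}.$$
This event depends only on $X_0,\dots,X_t$ and has probability at most $2\pi$. By (1), it implies $|A_t(z_q)-q|\le\rho+h\le2\rho$.

Let $Y=\int_\Lambda\sum_{t<2n}\mathbf 1_{F_{q,t}}\,\mathrm dq$. The strong Markov property at $\tau_q$ gives
$$\mathbb EY=\int_\Lambda\pi_q\ell_q\,\mathrm dq\ge\pi\ell\operatorname{vol}(\Lambda).\tag{6}$$

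**Step 3: pairs of targets.** Fix distinct $q,q'\in\Lambda$ and put $u=q'-q$. On $F_{q,s}\cap F_{q',s+k}$, equation (1) gives
$$\big|\gamma^s\big(A_{s,s+k}(z_{q'})-z_q\big)-u\big|\le4\rho.$$
For a chain started at $x_q$, write $W_k=A_k(z_{q'})-z_q$. The Markov property at time $s$, together with $\mathbb P(F_{q,s})\le2\pi$, gives
$$\sum_{s\le t<2n}\mathbb P(F_{q,s}\cap F_{q',t})\le2\pi\sum_{k<2n}\mathbb E_{x_q}\Big[\mathbf 1\{X_k=x_{q'}\}\,\#\{s<2n:|\gamma^sW_k-u|\le4\rho\}\Big].\tag{7}$$

Define the seminorm $\|w\|_u=\min_{\lambda\in\mathbb R}|w-\lambda u|$. We claim that for every $w$,
$$\#\{s<2n:|\gamma^sw-u|\le4\rho\}\lesssim\frac{H\rho}{|u|}\,\mathbf 1\{\|w\|_u\le64\rho\}.\tag{8}$$
Suppose the count is nonzero. Then $\|w\|_u\le64\rho$, because $\gamma^s\ge1/16$. There are two cases.

- If $|u|<8\rho$, the count is at most $2H\le16H\rho/|u|$.
- If $|u|\ge8\rho$, then $|w|\ge|u|/2$. The points $\gamma^sw$ lie on a line with spacing at least $|u|/(32H)$, so the count is at most $1+256H\rho/|u|$. The first term is absorbed because $|u|\le3\le H\rho$.

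This proves (8). Substitute it into (7), and apply Lemma C.1 with the seminorm $\|\cdot\|_u$ to each half of the sum over $k$. We obtain
$$\sum_{s\le t<2n}\mathbb P(F_{q,s}\cap F_{q',t})\lesssim\frac{\pi H\rho}{|u|}\,\mu_{q'}\big(\|\cdot\|_u\le2^{11}\rho\big).\tag{9}$$

**Step 4: averaging over directions.** For fixed $w\neq0$, the condition $\|w\|_u\le2^{11}\rho$ confines $u$ to a double cone around $w$ of angle $O(\rho/|w|)$. In polar coordinates,
$$\int_{|u|\le3}\frac{\mathbf 1\{\|w\|_u\le2^{11}\rho\}}{|u|}\,\mathrm du\lesssim\min\{1,\rho/|w|\}^{d-1}.$$
This also holds at $w=0$, where the minimum is read as $1$. By (4) and $d\ge3$,
$$\int\min\{1,\rho/|w|\}^{d-1}\mu_{q'}(\mathrm dw)\lesssim\sum_{j\ge0}2^{-j(d-1)}\Gamma_{q'}(2^j\rho)\le2\ell\sum_{j\ge0}2^{-j(d-2)}\lesssim\ell.$$
Now integrate (9), first over $q$ and then over $q'\in\Lambda$. By symmetry between $(q,s)$ and $(q',t)$,
$$\mathbb EY^2\le2\iint_{\Lambda^2}\sum_{s\le t<2n}\mathbb P(F_{q,s}\cap F_{q',t})\,\mathrm dq\,\mathrm dq'\lesssim H\rho\,\pi\ell\operatorname{vol}(\Lambda).$$
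Combining this with (6) and $(\mathbb EY)^2\le\mathbb EY^2$ proves (5). ∎

### C.3 Summing over blocks

**Proof of Proposition 5.7.** Let $a_i=\gamma^{in}$, and write $\kappa^{(n)}_h(\,\cdot\,;x)$ to show the initial state. Split the time sum into blocks of length $n$, and condition on the path up to the start of each block. Moving the maximum inside the sum and the expectation gives
$$\kappa_h(q)\le\sum_{0\le i<T/n}\mathbb E\Big[\kappa^{(n)}_{h/a_i}\big(A_{in}^{-1}(q);X_{in}\big)\Big].$$
On integrating over $q$, the change of variables contributes a factor $a_i^d$. Put $h'=h/a_i\ge\varepsilon/8$. There are three cases.

- If $1/H\le h'\le1$, Lemma C.2 gives $\int\kappa^{(n)}_{h'}\lesssim L^3Hh'$.
- If $h'<1/H$, monotonicity in the radius gives $\int\kappa^{(n)}_{h'}\le\int\kappa^{(n)}_{1/H}\lesssim\log^3(eH)\lesssim L^3$.
- If $h'>1$, the integrand is at most $H$ and is supported in a cube of side $3h'$.

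The $i$th term therefore integrates to at most a constant times
$$L^3(a_i^d+Hha_i^{d-1})+Hh^d.$$
The $a_i$ decay geometrically with ratio at most $e^{-2/3}$, and there are $O(L)$ blocks. The total is $O(L^3(1+Hh))$. ∎

**Proof of Corollary 5.8.** Proposition 5.6 and Cauchy–Schwarz give
$$\Big(\sum_Q\sqrt{v_Q}\Big)^2\le4\Big(\sum_Qp_Q\log\frac1{p_Q}\Big)\Big(\sum_Q\inf_{q\in Q}\kappa_{2h}(q)\Big)\le4d\log(1/h)\,h^{-d}\int\kappa_{2h}.$$
Now apply Proposition 5.7. ∎

## D Proof of Theorem 5.1

We first verify (2). For a 1-Lipschitz function $f$, let $f_j$ equal, on each cell of side $2^{-j}$, the value of $f$ at the centre. Then $f_0$ is constant, $|f_j-f_{j-1}|\le2^{-j}$, and $|f-f_J|\le2^{-J-1}$. Integrating the telescoping sum against $\hat\eta-\eta_T$ gives (2).

**Expected error.** Choose $J$ with $\varepsilon/8\le2^{-J}<\varepsilon/4$, and let $h=2^{-j}$ with $1\le j\le J$. Since $\mathcal N\ge H\varepsilon^{-2}$, the hypothesis ensures $N\ge2T$ and $N\ge H/h$. By unbiasedness and Lemma 5.4,
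$$\mathbb E\Delta_h\le\frac1{\sqrt N}\sum_Q\sqrt{v_Q}+\frac TN\,h^{-d/2}.$$
Because $T\le2HL$ and $N\ge H/h$, the last term is at most $2L\sqrt{Hh^{1-d}/N}$. Corollary 5.8 and Lemma 5.3 now give
$$\mathbb E\Delta_h\lesssim L^2\sqrt{D(h)/N},\qquad D(h)=\min\{HS,\ Hh^{1-d}+h^{-d}\}.$$

For $b\ge2$, $R\ge1$ and $h\ge\varepsilon/8$, we have
$$h^2\min\{R,h^{-b}\}\le\min\{8/\varepsilon,\ R^{1/b}\}^{b-2}.$$
Using this with $(R,b)=(S,d-1)$ and $(R,b)=(HS,d)$ shows that
$$h^2D(h)\lesssim Hk_1^{d-3}+k_2^{d-2}=\varepsilon^2\mathcal N.$$
There are $J\lesssim L$ scales in (2). Adding the truncation error,
$$\mathbb E\,w_1(\hat\eta,\eta^*)\le\frac\varepsilon8+\frac\varepsilon4+O\Big(\varepsilon L^3\sqrt{\mathcal N/N}\Big)\le\frac\varepsilon2\tag{10}$$
when $C$ is large enough.

**High probability.** Split the data into $\lceil8\log(S/\delta)\rceil$ groups, and apply the first claim to each with accuracy $\varepsilon/12$. This changes $L$ and $\mathcal N$ only by constant factors.

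At a fixed state, Markov's inequality shows that each estimate is within $\varepsilon/3$ of the truth with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $\delta/S$.

Define the median to be any of the estimates that lies within $2\varepsilon/3$ of more than half of them, and choose arbitrarily if there is none. On the good event such an estimate exists. It is within $2\varepsilon/3$ of an $\varepsilon/3$-accurate estimate, and so it is $\varepsilon$-accurate. A union bound over states completes the proof. ∎

## E Proof of Theorem 5.2

### E.1 A common construction

Let $c_0=1/1536$ and assume $\varepsilon\le c_0/2$. Each hard family uses an even integer $k\le c_0/\varepsilon$, and we set $\alpha=768k\varepsilon\le1/2$.

There is a set $\mathcal U$ of at least $S/4$ *sources*, each with reward zero. There is also an even number $K$ of absorbing *sinks*, with rewards $z_1,\dots,z_K$. All other states are absorbing with reward zero.

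Each source $x$ moves to a designated successor with probability $\gamma$. For $j\le K/2$, it moves to sinks $2j-1$ and $2j$ with respective probabilities
$$\frac{1+\alpha\theta_{x,j}}{HK}\qquad\text{and}\qquad\frac{1-\alpha\theta_{x,j}}{HK},$$
where the signs $\theta_{x,j}\in\{\pm1\}$ are unknown. Let $\eta_\theta$ denote the resulting return distributions. Write $\operatorname{ham}(\theta,\theta')$ for the fraction of coordinates in which two sign vectors differ.

**Lemma E.1.** *Suppose that for all $\theta,\theta'$,*
$$\max_xw_1(\eta_\theta(x),\eta_{\theta'}(x))\ge\frac{\alpha}{48k}\operatorname{ham}(\theta,\theta').\tag{11}$$
*Then an algorithm as in Theorem 5.2 has $B\gtrsim SHK/(k\varepsilon)^2$.*

*Proof.* Draw $\theta$ uniformly. Let $\hat\theta$ index the member of the family closest to the algorithm's output in $\max_xw_1$. When the algorithm succeeds, $\eta_{\hat\theta}$ and $\eta_\theta$ are within $2\varepsilon$, so (11) gives $\operatorname{ham}(\hat\theta,\theta)\le1/8$. Hence $\mathbb E\operatorname{ham}(\hat\theta,\theta)\le3/8$.

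Flipping $\theta_{x,j}$ changes only the row at $x$. The relative entropy between the two rows is
$$\frac{2\alpha}{HK}\log\frac{1+\alpha}{1-\alpha}\le\frac{8\alpha^2}{HK}.$$
By the chain rule, the relative entropy between the two laws of the transcript is this quantity times the expected number of queries at $x$ under $\theta$. Its average over $\theta$ and $(x,j)$ is therefore at most $\bar D=8\alpha^2B/(|\mathcal U|HK)$.

The two-point testing bound in each coordinate, with Pinsker's and Jensen's inequalities, gives
$$\mathbb E\operatorname{ham}(\hat\theta,\theta)\ge\tfrac12\Big(1-\sqrt{\bar D/2}\Big).$$
Thus $\bar D\ge1/8$, and $B\ge|\mathcal U|HK/(64\alpha^2)$. ∎

Below, $\mathcal G_k=\{0,1/k,\dots,(k-1)/k\}^{d-1}$.

### E.2 Loops

Let $k$ be the largest even integer not exceeding $\max\{2,c_0k_1\}$. Take one sink with reward $(1,u)$ for each $u\in\mathcal G_k$, so that $K=k^{d-1}\le S/2$. Every other state is a source and is its own successor.

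From a source, the return is $\gamma^\tau(1,u)$. The exit time $\tau\ge1$ is independent of $u$, and $\mathbb E\gamma^\tau=\gamma/(1+\gamma)\ge1/3$.

For any signs $(s_u)$, define
$$f\big(a(1,u)\big)=\frac{as_u}{4k},\qquad a>0,\ u\in\mathcal G_k.$$
This function is 1-Lipschitz along each ray. For $u\ne u'$ and $a\ge a'$, the distance between $a(1,u)$ and $a'(1,u')$ is at least
$$\max\{a-a',\ a/k-(a-a')\}\ge a/(2k),$$
while the values of $f$ differ by at most $a/(2k)$. So $f$ extends to a 1-Lipschitz function on $\mathbb R^d$.

At some source, $\theta$ and $\theta'$ differ in at least a fraction $\operatorname{ham}(\theta,\theta')$ of the coordinates. The two exit distributions there are at $\ell_1$-distance at least $2\alpha\operatorname{ham}(\theta,\theta')$. Choosing $s_u$ to be the sign of their difference gives
$$w_1\ge\frac13\cdot\frac1{4k}\cdot2\alpha\operatorname{ham}(\theta,\theta').$$
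This implies (11). Since $k\gtrsim k_1$, Lemma E.1 yields
$$B\gtrsim SHk_1^{d-3}\varepsilon^{-2}.\tag{12}$$

### E.3 Paths

Suppose $c_0k_2\ge2H$. Let $k$ be the largest even integer not exceeding $c_0k_2$, so that $k\ge c_0k_2/2\ge H$. Take one sink for each reward
$$(1-j/k,\ u),\qquad j\in\mathbb Z,\quad0\le j<k/(2H),\quad u\in\mathcal G_k.$$
Then
$$k^d/(2H)\le K\le k^d/H\le S/4,\qquad n\le k^d/H\le S/4.$$
Form $\lfloor S/(2n)\rfloor$ disjoint paths of $n$ sources, which uses between $S/4$ and $S/2$ states. The successor of a source is the next one on its path. The last source leads to an absorbing state with reward zero.

From the start of a path, the possible returns are $0$ and the points $\gamma^tz_y$ with $1\le t\le n$ and $y\le K$. These points are $1/(8k)$-separated:

- Two points with the same $t$ differ by at least $\gamma^t/k\ge1/(4k)$.
- For $t<t'$, the first coordinates differ by at least $\gamma^t(1-\tfrac1{2H}-\gamma)\ge1/(8H)\ge1/(8k)$.
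- Every nonzero point has first coordinate at least $3/16$.

The $t$th source on a path is reached with probability $\gamma^{t-1}\ge1/4$. On some path, $\theta$ and $\theta'$ differ in at least a fraction $\operatorname{ham}(\theta,\theta')$ of the coordinates. The total variation distance between the two return laws from its start is then at least
$$\frac n{4H}\,\alpha\operatorname{ham}(\theta,\theta')\ge\frac\alpha6\operatorname{ham}(\theta,\theta').$$
Multiplying by the separation gives (11). Lemma E.1 yields
$$B\gtrsim Sk_2^{d-2}\varepsilon^{-2}.\tag{13}$$

### E.4 Final steps

If $c_0k_2\ge2H$, the theorem follows from (12) and (13). Otherwise $k_2\lesssim H$, and (12) suffices provided $k_2^{d-2}\lesssim Hk_1^{d-3}$.

When $k_1=1/\varepsilon$, this holds because $k_2\le k_1$. When $k_1=S^{1/(d-1)}$, we use $S\ge k_2^d/H$ to obtain
$$Hk_1^{d-3}\ge H^{2/(d-1)}k_2^{\,d(d-3)/(d-1)}\gtrsim k_2^{\,(d^2-3d+2)/(d-1)}=k_2^{d-2}.\qquad∎$$

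## F Extensions

**Finitely many replays.** Given the data, draw $m$ independent replays from a state. Their empirical law differs from $\hat\eta$ by at most $\sqrt{h^{-d}/m}$ in expected $\ell_1$-distance over cells of side $h$. For $d\ge3$, the multiscale bound then gives expected Wasserstein distance $O(m^{-1/d})$. By (10), taking $m=C\varepsilon^{-d}$ preserves Theorem 5.1. Each such estimate costs $O(HL\varepsilon^{-d})$ table look-ups and no further queries.

**Certainty equivalence.** Drawing the indices in Algorithm 1 with replacement simulates the empirical transition matrix $\hat P$. An index repeats with probability at most $T^2/(2N)$, and conditionally on no repeat the two procedures have the same law. The return distribution $\eta_{\hat P}$ of the empirical MRP therefore satisfies
$$w_1(\eta_{\hat P}(x),\hat\eta(x))\le\gamma^T+T^2/(2N).$$
If $\varepsilon\le1/H$ and $N\ge CL^6\mathcal N\ge CL^6H\varepsilon^{-2}$, the right-hand side is at most $\varepsilon/2$. By (10), Theorem 5.1 holds in this range with $\eta_{\hat P}$ in place of $\hat\eta$.

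**Dimensions one and two.** Bounding every term of Hoeffding's formula with $\binom Tj/\binom Nj\le T/N$ gives $\operatorname{Var}\hat\eta(Q)\le Tp_Q/N$. For $d\le2$, it follows that $h\,\mathbb E\Delta_h\le h^{1-d/2}\sqrt{T/N}\le\sqrt{T/N}$. By (2), $N=O(L^3H\varepsilon^{-2})$ suffices. This matches, up to logarithms, the lower bound of Azar et al. (2013) for the mean.
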